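# Exact Sampling for Multivariate Extended Gamma Distributions with Shape Parameters at Least One Half

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct an exact sampler for densities proportional to $\prod_{i=1}^p(b_i^\top x+c_i)^{2\alpha_i-1}\exp(-x^\top Qx-2\gamma^\top x)$ on the polyhedron in $\mathbb R^d$ where all the affine factors are positive. Here $Q$ is positive semidefinite, and cost is counted in unit-cost operations on real numbers. If every $\alpha_i\ge1/2$, then a draw has expected cost polynomial in $p+d$. The set-up uses $(p+d)^{O(1)}\log\log(16\max_i\alpha_i)$ operations and linear programs with $O(p+d)$ variables and constraints. Neither bound depends on $b_i$, $c_i$, $Q$ or $\gamma$, and by the recently announced strongly polynomial algorithm for linear programming the linear programs can be absorbed into the operation count. In particular, all divisors of an alternative $t$-distribution can be drawn jointly at a cost that is bounded uniformly over the data and the scatter matrix. For each fixed common shape $\alpha<1/2$, we show that sampling is NP-hard, already on the positive orthant with $\gamma\le0$.

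**Keywords and phrases:** Alternative $t$-distribution, extended Gamma distribution, rejection sampling, strongly polynomial algorithm, weighted analytic center.

## 1. Introduction

Our subject is exact simulation from the density

$$h(x):=\frac1Z\prod_{i=1}^p v_i^{2\alpha_i-1}\exp(-x^\top Qx-2\gamma^\top x),\qquad v:=Bx+c>0.\tag{1.1}$$

The variable is $x\in\mathbb R^d$. The parameters are a $p\times d$ matrix $B$ with rows $b_i^\top$, vectors $c\in\mathbb R^p$ and $\gamma\in\mathbb R^d$, a positive semidefinite matrix $Q$, and shapes $\alpha_i>0$. Inequalities between vectors are coordinatewise. We always assume $0<Z<\infty$, and we put $n:=p+d$ and $\bar\alpha:=\max_i\alpha_i$.

For $p=d=B=Q=1$ and $c=0$, the square of a draw from $h$ has the extended Gamma distribution of Liu, Wichura and Drton (2012). Other members of the family are normal distributions truncated to polyhedra, uniform distributions on polytopes, and Dirichlet distributions under linear constraints.

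We first explain where the multivariate problem arises (Section 1.1). We then state the results (Section 1.2), give the sampler in pseudo-code (Section 1.3), and describe the layout of the proofs (Section 1.4).

### 1.1. Motivation

The alternative $t$-distribution of Finegold and Drton (2011) is obtained from an $\mathcal N_d(0,\Sigma)$ vector by dividing each coordinate by the square root of its own independent $\Gamma(\nu/2,\nu/2)$ variable. Given an observation $y$, the square roots of the divisors have joint density proportional to

$$\prod_{i=1}^d x_i^{\nu}\exp\bigl(-\tfrac12x^\top(\nu I+D\Sigma^{-1}D)x\bigr),\qquad x>0,\quad D:=\operatorname{diag}(y).\tag{1.2}$$

This is (1.1) with $\alpha_i=(\nu+1)/2$. Up to an explicit factor, its normalizing constant is the likelihood of $y$.

Liu, Wichura and Drton (2012) supply the one-dimensional conditionals needed to run a Gibbs sampler on (1.2). Their acceptance rates are bounded below uniformly in $\gamma$ and $\alpha\ge1/2$. Such uniformity matters because the model is meant for data with arbitrarily large outliers. However, the Gibbs sampler is only approximate, and it can be arbitrarily slow when $\Sigma$ is nearly singular. We ask whether the whole vector can be drawn exactly, with the same kind of uniformity and at a cost polynomial in the dimension.

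### 1.2. Results and earlier work

An *operation* is an arithmetic operation or comparison on real numbers, an evaluation of a square root, exponential or logarithm, or a draw from the uniform distribution on $(0,1)$. This is the model of Devroye (1986), without truncation to integers and without trigonometric functions. An *LP* is the solution of one linear program with $n$ variables and $O(n)$ constraints. Constants in $O(\cdot)$ are absolute.

**Theorem 1.1.** *There are a constant $C$ and an algorithm with the following properties, for all parameters in (1.1) such that $\min_i\alpha_i\ge1/2$.*

*(i) The set-up is deterministic and uses at most $n^C\log\log(16\bar\alpha)$ operations and LPs.*

*(ii) After the set-up, independent draws with density exactly $h$ are produced at an expected cost of at most $n^C$ operations each.*

*(iii) For $\varepsilon\in(0,1)$, the constant $Z$ can be estimated to relative error $\varepsilon$, with probability at least $3/4$, using an expected number of at most $(n/\varepsilon)^C\log\log(16\bar\alpha)$ operations and LPs.*

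OpenAI (2026) and Li, Tang and Fang (2026) give deterministic algorithms that solve any linear program with real coefficients in a number of arithmetic operations and comparisons polynomial in the numbers of variables and constraints. With either algorithm, the words "and LPs" can be deleted from the theorem. These two works are preprints, and nothing else below depends on them. With the randomized method of Matoušek, Sharir and Welzl (1996), an LP costs $\exp(O(\sqrt{n\log n}))$ expected operations.

For fixed $\nu$, the divisors in (1.2) can therefore be drawn, and the likelihood approximated, at a cost that does not depend on $y$ or $\Sigma$. The restriction on the shapes cannot be dropped.

**Theorem 1.2.** *Fix $\alpha\in(0,1/2)$. Consider (1.1) with $B=I$, $c=0$, all $\alpha_i=\alpha$, and integer parameters $Q\succ0$ and $\gamma\le0$. If $X\sim h$, then it is NP-hard to sample the vector of indicators $(\mathbf 1\{X_i>1/2\})_i$ to within total variation distance $1/4$. In particular, a randomized polynomial-time Turing machine for this task would imply $\mathrm{RP}=\mathrm{NP}$.*

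The regime $\alpha<1/2$, $\gamma<0$ is the one in which the samplers of Liu, Wichura and Drton (2012) lose efficiency. In one dimension there are later generators that cover it; see Sun, Kong and Pal (2023).

In higher dimensions, earlier work on exact sampling concentrates on truncated normal distributions, for which $\alpha_i=1/2$. Chopin (2011) bounds the acceptance rate uniformly in two dimensions, and by $2^{1-d}$ in some $d$-dimensional situations. The samplers of Fernández, Ferrari and Grynberg (2007) and Botev (2017) apply in any dimension, but do not come with a polynomial bound that holds for all parameters.

Polynomial bounds for approximate sampling involve the conditioning of the target. This is so for the Gibbs sampler (Ascolani, Lavenant and Zanella, 2024), and for polytopes, where the logarithm of a ratio of outer and inner radii appears (Gu et al., 2026). Göbel et al. (2024) turn rapidly mixing finite Markov chains into exact samplers. We use their device, whose extension to continuous distributions they propose as a research direction.

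The main difficulty in Theorem 1.1 is to locate the distribution. Linear programming does not do this directly, since even the mode solves a nonlinear problem. The number of steps in standard interior point methods grows with the logarithms of the shapes and of a condition number. We remove the second dependence and reduce the first to an iterated logarithm.

### 1.3. Three stages of the sampler

Consider *pairs* $(x,s)\in\mathbb R^d\times\mathbb R^p$ such that

$$B^\top s=Qx+\gamma.\tag{1.3}$$

For a pair, write $v=Bx+c$, $z=(v,s)\in\mathbb R^{2p}$ and $\beta_i=v_is_i$. We often refer to the pair by $z$. It is *feasible* if $z\ge0$ and *strictly feasible* if $z>0$. Its *gap* is $g(z):=\sum_i\beta_i$. The system $(B,c,Q,\gamma)$ is *regular* if $Q+B^\top B$ is positive definite and a strictly feasible pair exists.

For weights $w_i\ge\mu>0$, a strictly feasible pair is *$(w,\mu)$-central* if

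$$\sum_i|\beta_i-w_i|\le\mu/16.$$

If all $w_i=\mu$, we call it *$\mu$-central*.

Any strictly feasible pair $(\bar x,\bar s)$ gives the factorization

$$h(x)\propto\exp\bigl(-(x-\bar x)^\top Q(x-\bar x)\bigr)\prod_i v_i^{2\alpha_i-1}e^{-2\bar s_iv_i}.\tag{1.4}$$

When $\bar\beta_i=\alpha_i$ for all $i$, each Gamma factor has its mean at the center of the normal factor. In the univariate case, $2\bar s$ is then the optimal rate $\gamma+\sqrt{\gamma^2+4\alpha}$ found by Liu, Wichura and Drton (2012). The first two stages solve the equations $\beta_i=\alpha_i$ approximately.

**a) Centering with equal weights.** The first stage uses two subroutines. CENTER turns a feasible pair with gap at most $\mu$ into a $\mu$-central pair (Lemma 2.3). DESCEND moves to a feasible pair that minimizes the gap on an affine subspace (Lemma 3.1). The algorithm extrapolates its own past progress on the logarithmic scale and lets an LP test the prediction.

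> **Algorithm 1** (Equal weights)
>
> **Input:** A regular system and $\mu_*>0$. Put $K=36n^4$ and $\Lambda=(2pK^2)^2$.
>
> To *settle* a feasible pair, apply DESCEND to it. If the resulting gap is $0$, apply CENTER with parameter $\mu_*$ and terminate. Otherwise let $\mu$ be the gap and let $\hat z$ be the $\mu$-central pair given by CENTER.
>
> 1. Find a feasible pair by an LP and settle it.
> 2. Begin a *run*: $(\mu_0,z^0)\leftarrow(\mu,\hat z)$.
> 3. Starting from $z^0$, halve the centering parameter repeatedly (Lemma 2.2) until the gap is at most $\mu_0/\Lambda$. Settle the result.
> 4. While an LP finds a feasible pair with $z_a\le K\hat z_a^2/z_a^0$ for all $a\le2p$, settle that pair.
> 5. Go to step 2.
>
> **Output:** A $\mu_*$-central pair.

**b) Centering with unequal weights.** Put $w_i(\mu):=\max(\alpha_i,\mu)$. We lower $\mu$ from $\bar\alpha$ to $1/2$. Whenever the shapes that exceed $\mu$ do so by a large factor, we replace their Gamma factors by normal ones.

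> **Algorithm 2** (Unequal weights)
>
> **Input:** A regular system and shapes $\alpha_i\ge1/2$.
>
> Set $\mu\leftarrow\bar\alpha$ and compute a $\mu$-central pair by Algorithm 1. While $\mu>1/2$, do the following.
>
> 1. Put $\mathcal H=\{i:\alpha_i\ge\mu\}$, $\mathcal L=\{i:\alpha_i<\mu\}$, $\kappa=\min_{\mathcal H}\alpha_i$ and $\lambda=\max(\{1/2\}\cup\{\alpha_i:i\in\mathcal L\})$.
> 2. *Short step.* If $\kappa<16n\mu$, put $\mu'=\max(\lambda,\mu/2)$.
> 3. *Long step.* Otherwise put $\mu'=\max(\lambda,\mu^2/\kappa)$. If $\mathcal L\ne\emptyset$, replace the pair by the result of Algorithm 1 for the reduced system of Section 4, with $\mu_*=\mu'$.
> 4. Make the pair $(w(\mu'),\mu')$-central by Newton's method, and set $\mu\leftarrow\mu'$.
>
> **Output:** An $(\alpha,1/2)$-central pair.

**c) Rejection on a standardized scale.** The output of Algorithm 2 determines a substitution $x=\bar x+T\xi$, under which the target is proportional to $e^{-V(\xi)}$ for a well-scaled convex function $V$. Section 5 constructs a box $\mathcal K$, a partition of $\mathcal K$ into cubes $C$ of side $\omega$, envelope heights $E(C)$, a distinguished cube $C_0$ and a Laplace density $k$.

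> **Algorithm 3** (Rejection sampler)
>
> Repeat the following trial until a point is accepted.
>
> 1. Draw a cube $C$ with probability proportional to $E(C)$ (Lemma 5.3), and toss a fair coin.
> 2. On heads, draw $\xi$ uniformly from $C$ and accept it with probability $e^{-V(\xi)}/E(C)$.
> 3. On tails, if $C=C_0$, draw $\xi\sim k$. If $\xi\notin\mathcal K$, accept it with probability $e^{-V(\xi)}/[\omega^dE(C_0)k(\xi)]$.
>
> **Output:** $\bar x+T\xi$.

### 1.4. Outline of the paper

Section 2 collects facts about central pairs. Sections 3 and 4 analyze Algorithms 1 and 2. Section 5 treats Algorithm 3 and completes the proof of Theorem 1.1. Section 6 proves Theorem 1.2, and Section 7 discusses the limits of the results.

## 2. Central pairs

The arguments in this section are of a kind that is standard for interior point methods. Fix a $d\times d$ matrix $M$ with $M^\top M=Q$; one can be computed by pivoted Cholesky factorization. By (1.3), any two pairs satisfy

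$$(v-v')^\top(s-s')=\|M(x-x')\|^2\ge0,\tag{2.1}$$

or equivalently

$$g(z)+g(z')=v^\top s'+s^\top v'+\|M(x-x')\|^2.\tag{2.2}$$

For $w>0$, define on $\{x:v>0\}$ the convex function

$$\Phi_w(x):=\tfrac12x^\top Qx+\gamma^\top x-\sum_iw_i\log v_i.$$

**Lemma 2.1.** *If all $\alpha_i\ge1/2$ and $0<Z<\infty$, then the system is regular. A regular system has a feasible pair with gap $0$, and for every $w>0$ it has a strictly feasible pair with $\beta=w$.*

*Proof.* Call $u\ne0$ an escape direction if $Bu\ge0$, $Qu=0$ and $\gamma^\top u\le0$. Suppose that there is none and that $\{v>0\}$ is nonempty. Then $Q+B^\top B$ is positive definite, since otherwise a null vector or its negative would be an escape direction.

Moreover, $\Phi_w$ is not bounded above on any ray, so it attains its minimum. At the minimizer, $s_i=w_i/v_i$ satisfies (1.3). In the same way, $\frac12x^\top Qx+\gamma^\top x$ attains its minimum on $\{v\ge0\}$, and its Lagrange multipliers give a feasible pair with gap $0$.

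It remains to exclude escape directions. If all $\alpha_i\ge1/2$, then $h$ is nondecreasing along an escape direction from every point where it is positive. This contradicts $0<Z<\infty$. If the system is regular, a strictly feasible pair gives $\gamma^\top u=s^\top Bu$ whenever $Qu=0$. An escape direction would thus satisfy $Bu=0$, contradicting the definiteness of $Q+B^\top B$. □

From now until Section 6 the system is regular. For a strictly feasible pair, put

$$D_w:=\sum_i(\beta_i-w_i)^2/\beta_i.$$

**Lemma 2.2.** *Suppose that $w_i\ge\mu>0$ for all $i$.*

*(i) From a strictly feasible pair, a $(w,\mu)$-central pair can be computed in $O(1+D_w/\mu)$ Newton steps.*

*(ii) Let $\mu/2\le\mu'\le\mu$, and let $w'_i\ge\mu'$ and $|w_i'-w_i|\le\mu/2$ for all $i$. From a $(w,\mu)$-central pair, a $(w',\mu')$-central pair can be computed in $O(p)$ Newton steps.*

*Proof.* (i) By convexity and (1.3), every $x'$ with $v'>0$ satisfies

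$$\Phi_w(x')-\Phi_w(x)\ge\sum_i\bigl[s_i(v_i'-v_i)-w_i\log(v_i'/v_i)\bigr].$$

The right side is smallest at $v_i'=w_i/s_i$. With $\psi(t):=t-1-\log t\le(t-1)^2/t$, we obtain

$$\Phi_w(x)-\min\Phi_w\le\sum_iw_i\psi(\beta_i/w_i)\le D_w.$$

The function $\Phi_w/\mu$ is standard self-concordant. When its Newton decrement is $\delta$, a damped Newton step lowers it by at least $\delta-\log(1+\delta)$; see Nesterov (2004, Section 4.1). After $O(1+D_w/\mu)$ steps we therefore reach a point $x$ with $\delta\le1/4$.

Let $\Delta$ be the Newton direction there and $e_i=b_i^\top\Delta/v_i$. Then $\sum_iw_ie_i^2\le\mu\delta^2\le\mu/16$, so $|e_i|\le1/4$. The Newton equation says that $x+\Delta$ and $s_i=w_i(1-e_i)/v_i$ satisfy (1.3). This pair is strictly feasible and has $\beta_i=w_i(1-e_i^2)$, so it is $(w,\mu)$-central.

(ii) We have $\beta_i\ge15\mu/16$ and $|\beta_i-w_i'|\le9\mu/16$. Hence $D_{w'}\le p\mu'$, and (i) applies. □

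**Lemma 2.3** (CENTER). *Given $\mu>0$ and a feasible pair $\bar z$ with $g(\bar z)\le\mu$, a $\mu$-central pair can be computed with $2p$ LPs and $n^{O(1)}$ operations.*

*Proof.* Let $P$ be the polyhedron of feasible pairs such that

$$\bar v^\top s+\bar s^\top v\le(p+1)\mu,\qquad\|M(x-\bar x)\|_\infty\le\sqrt{(p+1)\mu}.$$

By (2.2), the gap on $P$ is at most $(d+1)(p+1)\mu\le n^2\mu$. Also by (2.2), $P$ contains a pair $z^\circ$ with all $\beta_i^\circ=\mu$. Applying (2.2) to $z$ and $z^\circ$ shows that each coordinate $z_a$ is bounded on $P$.

Maximize each of the $2p$ coordinates over $P$ and average the maximizers. The average lies in $P$ and is at least $z^\circ/(2p)$. It has $\beta_i\ge\mu/(4p^2)$, so for the constant weights $w_i=\mu$ it has

$$D_w\le\sum_i(\beta_i+\mu^2/\beta_i)\le(n^2+4p^3)\mu.$$

Now use Lemma 2.2(i). □

## 3. Centering with equal weights

**Theorem 3.1.** *For every regular system and every $\mu_*>0$, Algorithm 1 returns a $\mu_*$-central pair after $n^{O(1)}$ operations and LPs.*

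Following the central path is not enough for this, since the path can have exponentially many turns even for linear programs (Allamigeon et al., 2018). Algorithm 1 finds a pair with gap $0$ along the way, that is, it solves a convex quadratic program. The bound of Granot and Skorin-Kapov (1990) for such programs depends on the sizes of the matrix entries, which we must avoid. We show that both a successful and an unsuccessful prediction in step 4 force one of a few algebraic quantities to change by a power, and that this cannot happen often.

### 3.1. Simple numbers

Fix a feasible pair $(x^*,s^*)$ with gap $0$. It is used only in the analysis. Let $\theta\in\mathbb R^N$ list the entries of $B$, $M$, $v^*$ and $s^*$, so that $N\le n^2$. In the coordinates $u=x-x^*$ and $t=s-s^*$, pairs are described by

$$B^\top t=M^\top Mu,\qquad z=z^*+(Bu,t),\qquad g=v^{*\top}t+s^{*\top}Bu+\|Mu\|^2.\tag{3.1}$$

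All coefficients here are integer polynomials in $\theta$, with degree at most $2$ and absolute coefficients summing to $O(n)$.

Call a positive number *$k$-simple* if it equals $P(\theta)/P'(\theta)$, where $P$ and $P'$ are integer polynomials whose degrees are at most $k$ and whose absolute coefficients sum to at most $2^k$. We say *simple* when $k=O(n^2)$. Products and quotients of boundedly many simple numbers are simple. A minor of order $O(n)$ formed from coefficients in (3.1) has degree $O(n)$ and coefficient sum $2^{O(n\log n)}$, so its absolute value is zero or simple.

The next subroutine is an adaptation of the minor cycle of Wolfe (1976).

**Lemma 3.1** (DESCEND). *From a feasible pair, one can compute in $n^{O(1)}$ operations a feasible pair whose gap is no larger and is zero or simple.*

*Proof.* On pairs, $g=x^\top Qx+\gamma^\top x+c^\top s$ is a convex quadratic function. Let $A$ be the affine space of pairs that vanish in all those coordinates of $z$ that vanish at the current pair. If the current pair minimizes $g$ on $A$, stop.

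Otherwise, linear algebra yields either a minimizer of $g$ on $A$, or a ray in $A$ along which $g$ decreases to $-\infty$. Move in that direction until the minimizer is reached or a further coordinate of $z$ vanishes. On a ray the latter must occur, because feasible pairs have $g\ge0$. Repeating this, we stop after at most $2p+1$ rounds, and $g$ never increases.

The final gap is the minimum of $g$ on some $A$. In the coordinates (3.1), the Lagrange equations for this minimum form a consistent linear system of order $O(n)$. Cramer's rule, applied to a maximal nonsingular submatrix, gives a solution whose entries are ratios of minors with a common denominator. Substituting it into $g$ proves the claim. □

The following counting argument is close in spirit to the use of fast-growing sequences in the Witness Theorem of Blum et al. (1998).

**Lemma 3.2.** *Let $r_1,\dots,r_m$ be $k$-simple, with $r_1\ge2$ and $r_{j+1}\ge r_j^{3/2}$ for all $j<m$. Then $m=O(N^2\log(2kN))$. For simple numbers, $m=O(n^4\log n)$.*

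*Proof.* Put $J=N+2$ and $D=2(kJ)^{N+1}+1$. Suppose that $m>J\lceil\log_{3/2}D\rceil$. Then there is a subsequence $\rho_1,\dots,\rho_J$ with $\rho_1\ge2$ and $\rho_{j+1}\ge\rho_j^D$. Write $\rho_j=P_j(\theta)/P_j'(\theta)$. For $e\in\{0,\dots,D-1\}^J$, define the polynomial

$$T_e:=\prod_jP_j^{e_j}(P_j')^{D-1-e_j}.$$

Up to a nonzero factor that does not depend on $e$, its value at $\theta$ is $\prod_j\rho_j^{e_j}$.

Order the vectors $e$ by $\sum_je_jD^{j-1}$. The ratio of consecutive values then has the form $\rho_j/\prod_{i<j}\rho_i^{D-1}$. This expression is nondecreasing in $j$, and hence at least $\rho_1\ge2$. Thus the $2^{D^J}$ subset sums of the $T_e$ take distinct values at $\theta$, and are distinct polynomials.

Each subset sum has degree less than $kJD$, so it involves only monomials from a fixed set of size $(kJD)^N$. Each of its coefficients is an integer of absolute value at most $D^J2^{kJ(D-1)}\le2^{2kJ(D-1)}$, which leaves at most $2^{2kJD}$ possibilities. Counting gives

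$$D^{N+2}\le2kJD\,(kJD)^N.$$

This contradicts the choice of $D$. □

### 3.2. The coordinates of a central pair

For $\mu>0$ and $a\le2p$, let $U_a(\mu)$ be the maximum of $z_a$ over feasible pairs such that

$$v^{*\top}s+s^{*\top}v\le\mu,\qquad\|M(x-x^*)\|_\infty\le\sqrt\mu.\tag{3.2}$$

This maximum is nondecreasing in $\mu$ and is at least $z_a^*$. Part (i) of the next lemma is analogous to the near-monotonicity of the central path in Vavasis and Ye (1996).

**Lemma 3.3.** *(i) Every $\mu$-central pair $\hat z$ satisfies $U_a(\mu)/(3n)\le\hat z_a\le nU_a(\mu)$.*

*(ii) Suppose that $z_a^*>0$, and put $\rho_a(\mu):=U_a(\mu)/z_a^*$. If $\mu$ is simple, then there is a simple number $\sigma_a(\mu)$ such that*

$$\sigma_a(\mu)\le\rho_a(\mu)^2\le4n^2\sigma_a(\mu).$$

*Proof.* (i) Let $a'$ be the index paired with $a$, so that $z_az_{a'}$ is one of the $\beta_i$. A feasible pair satisfying (3.2) has gap at most $(d+1)\mu$, by (2.2). A second use of (2.2) gives

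$$z_a\hat z_{a'}\le g(z)+g(\hat z)\le2n\mu.$$

Since $\hat z_a\hat z_{a'}\ge15\mu/16$, we get $z_a\le3n\hat z_a$.

Conversely, $g(\hat z)\le n\mu$. Applying (2.2) to $\hat z$ and $z^*$ shows that the feasible pair $z^*+(\hat z-z^*)/n$ satisfies (3.2). Hence $U_a(\mu)\ge\hat z_a/n$.

(ii) In the coordinates (3.1), $U_a(\mu)-z_a^*$ is the value of a linear program in $n$ variables. Write each equation as two inequalities. The constraint matrix does not involve $\mu$, and every right-hand side is $0$, $\sqrt\mu$, $\mu$ or a coordinate of $z^*$.

A basic optimal solution of the dual program has at most $n$ nonzero entries. These are positive and are ratios of minors. By duality, $U_a(\mu)$ is therefore a sum of at most $n+1$ positive terms, each having a simple square. Divide the largest term by $z_a^*$ and let $\sigma_a(\mu)$ be the square of the result. □

### 3.3. Counting the steps

*Proof of Theorem 3.1.* The algorithm can terminate only with a $\mu_*$-central pair. Each settling, and each execution of step 3, costs $n^{O(1)}$ operations and LPs. The values taken by $\mu$ are simple, by Lemma 3.1.

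First we bound the length of a run. On entering step 4 we have $\mu_0/\mu\ge\Lambda$. If the LP finds a pair $z$, then

$$g(z)\le K^2\sum_i\hat\beta_i^2/\beta_i^0\le2pK^2\mu^2/\mu_0.$$

Unless the algorithm terminates, the next value $\mu^+$ therefore satisfies

$$\frac{\mu_0}{\mu^+}\ge\frac{(\mu_0/\mu)^2}{2pK^2}\ge\Bigl(\frac{\mu_0}{\mu}\Bigr)^{3/2}.$$

In particular, $\mu$ decreases throughout the algorithm. The ratios $\mu_0/\mu$ are simple, so Lemma 3.2 limits each run to $O(n^4\log n)$ iterations.

Next we bound the number of runs. Suppose that a run ends at the value $\mu$ because the LP is infeasible. Then $z^*$ violates one of its constraints, so

$$z_a^*>K\hat z_a^2/z_a^0>0$$

for some $a$. Charge the run to this $a$. By Lemma 3.3(i) and the choice of $K$,

$$\rho_a(\mu_0)>\frac K{9n^3}\,\rho_a(\mu)^2=4n\,\rho_a(\mu)^2.$$

As $\rho_a\ge1$, Lemma 3.3(ii) gives $\sigma_a(\mu_0)>4\rho_a(\mu)^4\ge4$.

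Any later run starts at some $\mu_0'\le\mu$. Since $\rho_a$ is monotone,

$$\sigma_a(\mu_0)>\rho_a(\mu_0')^4\ge\sigma_a(\mu_0')^2.$$

Take any finite set of runs charged to $a$ and list their numbers $\sigma_a(\mu_0)$ in reverse order of time. Lemma 3.2 applies to this list. Hence $O(n^4\log n)$ runs are charged to each of the $2p$ indices. □

## 4. Centering with unequal weights

**Theorem 4.1.** *For a regular system and shapes $\alpha_i\ge1/2$, Algorithm 2 returns a strictly feasible pair with $\sum_i|\beta_i-\alpha_i|\le1/32$. It uses $n^{O(1)}\log\log(16\bar\alpha)$ operations and LPs.*

*Proof.* Suppose that an iteration starts from a $(w(\mu),\mu)$-central pair $(\bar x,\bar s)$. Since $\lambda\le\mu'<\mu$, the new weights $w(\mu')$ equal $\alpha_i$ on $\mathcal H$ and $\mu'$ on $\mathcal L$. A short step is covered by Lemma 2.2(ii).

For a long step, define, for $i\in\mathcal H$,

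$$e_i:=(v_i-\bar v_i)/\bar v_i,\qquad s_i:=\bar s_i(1-e_i).\tag{4.1}$$

Substituting (4.1) into (1.3) gives $B_{\mathcal L}^\top s_{\mathcal L}=Q'x+\gamma'$, where

$$Q'=Q+\sum_{i\in\mathcal H}\frac{\bar s_i}{\bar v_i}b_ib_i^\top,\qquad\gamma'=\gamma-\sum_{i\in\mathcal H}\bar s_i\Bigl(1+\frac{b_i^\top\bar x}{\bar v_i}\Bigr)b_i.$$

The *reduced system* is $(B_{\mathcal L},c_{\mathcal L},Q',\gamma')$. It is regular, because $(\bar x,\bar s_{\mathcal L})$ is strictly feasible and $Q'+B_{\mathcal L}^\top B_{\mathcal L}$ is positive definite. Algorithm 1 finds a $\mu'$-central pair for it, and (4.1) extends this to a pair for the full system. If $\mathcal L$ is empty, we keep the old pair, for which all $e_i=0$.

For $i\in\mathcal H$ we have $(v_i-\bar v_i)(s_i-\bar s_i)=-\bar\beta_ie_i^2$. By (2.1), and because $|\mathcal L|\le p-1$,

$$\sum_{\mathcal H}\bar\beta_ie_i^2\le\s_{\mathcal L}\le2p\mu,\qquad\text{where}\quad\s_{\mathcal L}:=\sum_{\mathcal L}(\beta_i+\bar\beta_i).$$

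On $\mathcal H$ we also have $\bar\beta_i\ge15\kappa/16\ge15n\mu$, so $e_i^2\le2/15$. The new pair is thus strictly feasible, with $\beta_i=\bar\beta_i(1-e_i^2)\ge\kappa/2$ on $\mathcal H$. Furthermore, $\sum_{\mathcal H}|\beta_i-\alpha_i|\le3p\mu$. The indices in $\mathcal L$ contribute at most $\mu'$ to $D_{w(\mu')}$, and so

$$D_{w(\mu')}\le18p^2\mu^2/\kappa+\mu'\le(18p^2+1)\mu'.$$

By Lemma 2.2(i), $O(p^2)$ Newton steps restore centrality. Every iteration therefore costs $n^{O(1)}$ operations and LPs.

At most $p+1$ iterations end with $\mu'=\lambda$. Between two of them, $\kappa$ stays fixed. Each short step then doubles $\kappa/\mu$, and after $O(\log n)$ short steps this ratio reaches $16n$. Each long step squares the ratio, which never exceeds $2\bar\alpha$. The total number of iterations is $O(p\log n+p\log\log(16\bar\alpha))$. □

## 5. Rejection sampler on the standardized scale

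### 5.1. Standardization

Let $(\bar x,\bar s)$ be the pair from Theorem 4.1. Put

$$H:=Q+\sum_i\alpha_ib_ib_i^\top/\bar v_i^2,$$

and choose $T$ with $T^\top HT=I$. The linear forms $t_i(\xi):=\sqrt{\alpha_i}\,b_i^\top T\xi/\bar v_i$ satisfy

$$\|MT\xi\|^2+\sum_it_i(\xi)^2=\|\xi\|^2.\tag{5.1}$$

By (1.4), the substitution $x=\bar x+T\xi$ turns $h$ into a multiple of $e^{-V}$, where

$$V(\xi):=\|MT\xi\|^2+\sum_i\phi_i(t_i(\xi)),\qquad\phi_i(t):=\frac{2\bar\beta_it}{\sqrt{\alpha_i}}-(2\alpha_i-1)\log\Bigl(1+\frac t{\sqrt{\alpha_i}}\Bigr).$$

We define $\phi_i$ at $-\sqrt{\alpha_i}$ by its limit, and as $+\infty$ to the left of that point. Each $\phi_i$ is convex. Write $I:=\int e^{-V}$.

**Lemma 5.1.** *We have $|\phi_i(t)|\le3|t|$ for $|t|\le1/4$, and $\phi_i(t)\ge|t|/2-2$ for all $t$. Consequently,*

$$V(\xi)\ge\|\xi\|/2-2n\qquad\text{and}\qquad I\ge e^{-2n^2}.\tag{5.2}$$

*Proof.* Drop the index and put $\eta=t/\sqrt\alpha$. Then

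$$\phi(t)=(2\alpha-1)\psi(1+\eta)+\zeta\eta,\qquad\zeta:=2\bar\beta-2\alpha+1\in[15/16,17/16].$$

If $|t|\le1/4$, then $|\eta|\le\sqrt2/4$ and $0\le\psi(1+\eta)\le\eta^2/(1+\eta)\le2\eta^2$. Thus $|\phi(t)|\le4t^2+2|t|\le3|t|$.

For the lower bound we may assume $\eta>-1$, so that $\zeta\eta\ge-17/16$. If $\alpha\le1$, then $\phi(t)\ge15t/16$ for $t\ge0$, while negative values of $t$ have $|t|\le1$ and $\phi(t)\ge-17/16$. If $\alpha\ge1$, the inequality $\psi(1+\eta)\ge\eta^2/(2+2|\eta|)$ gives

$$(2\alpha-1)\psi(1+\eta)\ge\frac{t^2}{2+2|t|}\ge\frac{|t|-1}2.$$

In both cases $\phi(t)\ge|t|/2-2$.

The first part of (5.2) now follows from (5.1) and $r^2\ge r/2-1/16$. On the ball $\|\xi\|\le1/4$ we have $V\le n$, and this ball contains a cube of side $1/(2\sqrt d)$. This gives the second part. □

### 5.2. The envelope

Let $R=C_1n^2$, where the constant $C_1$ is fixed below. Put $\mathcal K=[-R,R]^d$ and

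$$L=12n\bigl(2n^2+2n+n\log(2R)+1\bigr).$$

Define

$$\phi_i^L(t):=\min_r\{\phi_i(r)+L|t-r|\},\qquad W(\xi):=\|MT\xi\|^2+\sum_i\phi_i^L(t_i(\xi)).$$

A minimizing $r$ is obtained by projecting $t$ onto the closed interval on which $|\phi_i'|\le L$. Its endpoints come from linear equations, so $W$ can be evaluated in $n^{O(1)}$ operations. The function $W$ is convex and satisfies $W\le V$. On $\mathcal K$ it has Lipschitz constant at most $G:=\sqrt n\,(2R+L)$.

**Lemma 5.2.** $\int_{\mathcal K}e^{-W}\le4.5\,I$.

*Proof.* Put $\tau=1/(3n)$. Fix $\xi$, and let $r_i$ be the minimizer that belongs to $t_i=t_i(\xi)$. If $|t_i-r_i|>\tau/4$ for some $i$, then $W(\xi)\ge L\tau/4-2p$.

Otherwise we can write $(1-\tau)t_i=(1-\tau)r_i+\tau r_i'$ with $|r_i'|\le1/4$. Convexity and Lemma 5.1 then give

$$\phi_i((1-\tau)t_i)\le(1-\tau)\phi_i(r_i)+\tau\le\phi_i^L(t_i)+3\tau.$$

In this case $V((1-\tau)\xi)\le W(\xi)+1$. Combining the two cases,

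$$\int_{\mathcal K}e^{-W}\le e(1-\tau)^{-d}I+(2R)^de^{2p-L\tau/4}\le\frac{3e}2I+e^{-2n^2-1}.$$

The claim follows from (5.2). □

Let $\omega$ be the largest number of the form $R/2^j$ that does not exceed $1/(10G\sqrt d)$. Let $\Omega$ be the partition of $\mathcal K$ into cubes of side $\omega$. For $C\in\Omega$ with center $\xi_C$, put

$$E(C):=\exp\bigl(1/20-W(\xi_C)\bigr).$$

By the Lipschitz bound,

$$e^{-V}\le e^{-W}\le E(C)\le e^{1/10}e^{-W}\qquad\text{on }C.\tag{5.3}$$

Choose a cube $C_0$ that has the origin as a vertex. Since $V(0)=0$, we have $E(C_0)\ge1$.

For the tails, take the product Laplace density

$$k(\xi):=(8\sqrt d)^{-d}\exp\bigl(-\|\xi\|_1/(4\sqrt d)\bigr).$$

Outside $\mathcal K$, (5.2) gives $e^{-V}/k\le(8\sqrt d)^de^{2n-R/4}$. Because $\log(1/\omega)=O(\log(C_1n))$, we can fix the absolute constant $C_1$ so large that

$$e^{-V(\xi)}\le\omega^dE(C_0)k(\xi)\qquad\text{for }\xi\notin\mathcal K.\tag{5.4}$$

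### 5.3. Drawing a cube

The next lemma combines a grid walk in the manner of Applegate and Kannan (1991) with the mixture device of Göbel et al. (2024).

**Lemma 5.3.** *An exact draw from the distribution $\pi(C)\propto E(C)$ on $\Omega$ can be made with $n^{O(1)}$ expected operations.*

*Proof.* Consider the Metropolis chain for $\pi$ that holds with probability $1/2$ and otherwise proposes one of the $2d$ neighboring cubes, rejecting proposals outside $\mathcal K$. Each transition to a neighbor in $\Omega$ has probability at least $e^{-1/10}/(4d)$.

Let $\tilde\pi$ be the probability measure on $\mathcal K$ with density proportional to $e^{-W}$. For a log-concave probability measure on a convex body of diameter $\Delta$, a set $S$ has boundary measure at least $2\min(\tilde\pi(S),1-\tilde\pi(S))/\Delta$; see Dyer and Frieze (1991) and Lovász and Simonovits (1993). Here $\Delta=2R\sqrt d$.

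By (5.3), the ratio $\tilde\pi(C)/\pi(C)$ lies between $e^{-1/10}$ and $e^{1/10}$. Also, a facet of $C$ contributes at most $e^{1/10}\tilde\pi(C)/\omega$ to the boundary measure. Taking $S$ to be a union of cubes shows that the conductance $\chi$ of the chain is at least a constant multiple of $\omega/(d\Delta)$. Thus $\chi\ge n^{-O(1)}$.

Let $\pi_j$ be the law of the chain after $j$ steps from $C_0$. For a lazy reversible chain,

$$\max_C|\pi_j(C)/\pi(C)-1|\le(1-\chi^2/2)^j/\min_C\pi(C);$$

see Sinclair and Jerrum (1989). We have $\log|\Omega|\le n^{O(1)}$ and $\min_C\pi(C)\ge e^{-G\Delta}/|\Omega|$. A suitable $j=n^{O(1)}$ therefore makes the left side at most $\epsilon:=1/|\Omega|$. For this $j$,

$$\pi':=\bigl(\pi-(1-\epsilon)\pi_j\bigr)/\epsilon$$

is a probability distribution.

With probability $1-\epsilon$, run the chain for $j$ steps. With probability $\epsilon$, tabulate $\pi$, $\pi_j$ and $\pi'$ in $|\Omega|n^{O(1)}$ operations and draw from $\pi'$. The result has law $\pi$, and the expected cost is $n^{O(1)}$. □

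*Proof of Theorem 1.1(i) and (ii).* Part (i) follows from Lemma 2.1 and Theorem 4.1, since the remaining set-up takes $n^{O(1)}$ operations.

By (5.3) and (5.4), the acceptance probabilities in Algorithm 3 are at most $1$. Put $S=\omega^d\sum_CE(C)$. Both inside and outside $\mathcal K$, a single trial produces an accepted point with subprobability density $e^{-V}/(2S)$. The output therefore has density $h$.

By (5.3) and Lemma 5.2, $S\le4.5e^{1/10}I\le5I$. The acceptance rate is thus at least $1/10$. Lemma 5.3 and Wald's identity give the bound on the expected cost. □

### 5.4. The normalizing constant

*Proof of Theorem 1.1(iii).* We use the usual product estimator. Since

$$Z=I\,|\det T|\exp(-\bar x^\top Q\bar x-2\gamma^\top\bar x)\prod_i\bar v_i^{2\alpha_i-1},$$

it is enough to estimate $I$. For $\lambda\ge0$, put $I(\lambda)=\int e^{-V(\xi)-\lambda\|\xi\|^2}d\xi$, and let $\mathbb E_\lambda$ denote expectation under the corresponding density. On the $x$-scale this density is (1.1) with $Q+\lambda H$ and $\gamma-\lambda H\bar x$ in place of $Q$ and $\gamma$. We can therefore sample it exactly.

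By (5.2), $\mathbb E_0e^{\|\xi\|/4}\le e^{O(n^2)}$, so $\mathbb E_0\|\xi\|^2\le A$ for a known $A=O(n^4)$. The derivative of $\mathbb E_\lambda\|\xi\|^2$ in $\lambda$ is minus a variance, so the same bound holds for all $\lambda$. Jensen's inequality gives

$$I(\lambda+1/A)/I(\lambda)=\mathbb E_\lambda e^{-\|\xi\|^2/A}\ge1/e.$$

The variable being averaged lies in $[0,1]$, so its relative variance is at most $e$.

Next, $I(\lambda)=(\pi/\lambda)^{d/2}\,\mathbb Ee^{-V(Y)}$, where $Y$ has independent $\mathcal N(0,1/(2\lambda))$ coordinates. By Lemma 5.1, $|V(\xi)|\le4\sqrt n\|\xi\|$ for $\|\xi\|\le1/4$, and $V\ge-2n$ everywhere. The normal tail bound therefore gives an integer $J=(n/\varepsilon)^{O(1)}$ such that $|\mathbb Ee^{-V(Y)}-1|\le\varepsilon/10$ at $\lambda=J/A$.

Estimate each of the $J$ successive ratios from $O(J/\varepsilon^2)$ independent draws. By Chebyshev's inequality, with probability at least $3/4$ the product of the estimates has relative error at most $\varepsilon/10$. Dividing $(\pi A/J)^{d/2}$ by this product gives the required estimate of $I$. □

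## 6. Hardness of sampling when $\alpha<1/2$

For $\alpha<1/2$, the factor $x^{2\alpha-1}$ has a singularity at $0$. Tying several coordinates together strengthens the singularity until it captures nearly all of the mass. This lets us encode binary variables. In this section, $c_1$ and $c_2$ denote positive constants that depend only on $\alpha$.

*Proof of Theorem 1.2.* Given $\ell$ triples from $\{1,\dots,k\}$, it is NP-complete to decide whether some vector in $\{0,1\}^k$ has sum $1$ on every triple (Schaefer, 1978).

Put $b=1-2\alpha\in(0,1)$ and $m=\lceil2/b\rceil$, and let $\epsilon\le1/4$ be a negative power of $2$. For each $j\le k$, introduce a positive coordinate $\xi_j$, positive coordinates $\eta_{jl}$ for $l\le m-1$, and positive coordinates $\eta_{jl}'$ for $l\le m$. Up to an additive constant, let $x^\top Qx+2\gamma^\top x$ be

$$\sum_j\xi_j^2+\frac1{\epsilon^2}\Bigl[\sum_{j,l}(\eta_{jl}-\xi_j)^2+\sum_{j,l}(\eta_{jl}'+\xi_j-1)^2+F(\xi)\Bigr],$$

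where $F(\xi)$ is the sum of $(\sum_{j\in S}\xi_j-1)^2$ over the triples $S$. Then $Q\succ0$ and $\gamma\le0$, and both have integer entries.

Let $J(t):=\int_0^\infty y^{-b}e^{-(y-t)^2}dy$. This function is positive and continuous. It is asymptotic to $\sqrt\pi\,t^{-b}$ as $t\to\infty$, and it is at most $J(0)e^{-t^2}$ for $t\le0$. Hence $(1+|t|)^bJ(t)$ is bounded on $\mathbb R$ and bounded away from zero on $[0,\infty)$.

After integrating out $\eta$ and $\eta'$, the density of $\xi$ is proportional to

$$e^{-F(\xi)/\epsilon^2}\prod_jf(\xi_j),\qquad f(t):=t^{-b}e^{-t^2}J(t/\epsilon)^{m-1}J((1-t)/\epsilon)^m.\tag{6.1}$$

Put $a=\epsilon^{1+b(m-1)}$. The bounds on $J$ give three estimates.

- The integrals of $f$ over $(0,\epsilon)$ and $(1-\epsilon,1)$ are at least constant multiples of $\epsilon^{1-b}\epsilon^{bm}$ and $\epsilon\,\epsilon^{b(m-1)}$, respectively. Both are thus at least $c_1a$.
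- On $(0,1/2]$, $f$ is at most a constant times $\epsilon^{bm}t^{-b}(1+t/\epsilon)^{-b(m-1)}$. On $(1/2,\infty)$, it is at most a constant times $\epsilon^{b(m-1)}(1+|1-t|/\epsilon)^{-bm}$. Since $bm\ge2$, we get $\int f\le c_2a$.
- The integral of $f$ over the points at distance at least $1/4$ from $\{0,1\}$ is at most $c_2\epsilon^{b(2m-1)}\le c_2a\epsilon$.

Suppose that the instance has a solution. Within coordinatewise distance $\epsilon$ of it, $F\le9\ell\epsilon^2$. The total mass of (6.1) is therefore at least $(c_1a)^ke^{-9\ell}$.

If $(\mathbf 1\{\xi_j>1/2\})_j$ is not a solution, then either some $\xi_j$ is at distance at least $1/4$ from $\{0,1\}$, or $F(\xi)\ge1/16$. This event has probability at most

$$(c_2/c_1)^ke^{9\ell}\bigl(k\epsilon+e^{-1/(16\epsilon^2)}\bigr).$$

The bound is below $1/4$ once $\log_2(1/\epsilon)$ is a sufficiently large multiple of $k+\ell$, with the multiple depending only on $\alpha$. The parameters then have polynomial bit length.

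A sampler that is accurate to total variation distance $1/4$ thus returns a solution with probability at least $1/2$ whenever one exists. Its output can be checked in polynomial time. □

## 7. Conclusion

For shapes at least $1/2$, the uniformity of univariate extended Gamma samplers persists in every dimension, apart from an iterated logarithm of the largest shape in the set-up. The numbers of operations and linear programs are otherwise polynomial in $p+d$, and they are bounded independently of the polyhedron, the quadratic form and the linear term. For every fixed shape below $1/2$, the problem is NP-hard.

The upper bounds count exact operations on real numbers. Their exponents are large, and we make no claim about bit complexity or about speed in practice. We have not shown that the order $\log\log\bar\alpha$ is optimal. Finally, the reduction in Section 6 uses a negative linear term, so it does not settle the case $\alpha<1/2$ with $\gamma\ge0$.

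## References

Allamigeon, X., Benchimol, P., Gaubert, S. and Joswig, M. (2018). Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.* **2** 140–178.

Applegate, D. and Kannan, R. (1991). Sampling and integration of near log-concave functions. In *Proc. 23rd ACM Symposium on Theory of Computing* 156–163.

Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

Blum, L., Cucker, F., Shub, M. and Smale, S. (1998). *Complexity and Real Computation.* Springer, New York.

Botev, Z. I. (2017). The normal law under linear restrictions: simulation and estimation via minimax tilting. *J. R. Stat. Soc. Ser. B* **79** 125–148.

Chopin, N. (2011). Fast simulation of truncated Gaussian distributions. *Stat. Comput.* **21** 275–288.

Devroye, L. (1986). *Non-Uniform Random Variate Generation.* Springer, New York.

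Dyer, M. and Frieze, A. (1991). Computing the volume of convex bodies: a case where randomness provably helps. *Proc. Sympos. Appl. Math.* **44** 123–169.

Fernández, P. J., Ferrari, P. A. and Grynberg, S. (2007). Perfectly random sampling of truncated multinormal distributions. *Adv. in Appl. Probab.* **39** 973–990.

Finegold, M. and Drton, M. (2011). Robust graphical modeling of gene networks using classical and alternative $t$-distributions. *Ann. Appl. Stat.* **5** 1057–1080.

Göbel, A., Liu, J., Manurangsi, P. and Pappik, M. (2024). Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.

Granot, F. and Skorin-Kapov, J. (1990). Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm. *Math. Program.* **46** 225–236.

Gu, A., Shi, B., Tian, K. and Yang, H. (2026). Polytope sampling at the speed of isoperimetry. arXiv:2610.23775.

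Li, Y., Tang, J. and Fang, C. (2026). Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390.

Liu, Y., Wichura, M. J. and Drton, M. (2012). Rejection sampling for an extended Gamma distribution. Manuscript, University of Chicago.

Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* **4** 359–412.

Matoušek, J., Sharir, M. and Welzl, E. (1996). A subexponential bound for linear programming. *Algorithmica* **16** 498–516.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization.* Kluwer, Boston.

OpenAI (2026). Preprint on strongly polynomial linear programming, as cited in Li, Tang and Fang (2026).

Schaefer, T. J. (1978). The complexity of satisfiability problems. In *Proc. 10th ACM Symposium on Theory of Computing* 216–226.

Sinclair, A. and Jerrum, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.* **82** 93–133.

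Sun, J., Kong, M. and Pal, S. (2023). The modified-half-normal distribution: properties and an efficient sampling scheme. *Comm. Statist. Theory Methods* **52** 1591–1613.

Vavasis, S. A. and Ye, Y. (1996). A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.* **74** 79–120.

Wolfe, P. (1976). Finding the nearest point in a polytope. *Math. Program.* **11** 128–149.
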